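\documentclass{llncs}

\usepackage{amsmath,amssymb,booktabs}
\usepackage[a4paper, margin=1in]{geometry}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\EXP}{\mathit{EXP}}
\newcommand{\HSI}{\mathit{HSI}}
\newcommand{\At}{\mathit{At}}
\newcommand{\nf}{\mathrm{nf}}
\newcommand{\hd}{\mathit{hd}}
\newcommand{\tl}{\mathit{tl}}
\newcommand{\fr}[1]{\underline{#1}}
\newcommand{\Reduce}{\textsf{[Reduce]}}
\newcommand{\Derive}{\textsf{[Derive]}}

\begin{document}

\title{Lazy Circular Induction with Lemmas\\ is Complete for High School Algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Tarski asked whether the eleven high school identities imply every valid identity
of addition, multiplication and exponentiation. Wilkie showed that they do not,
and Gurevi\v{c} that no finite set of valid identities does. We prove that
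equational induction closes this gap. Every identity of these operations that is
valid in the natural numbers follows from their six recursion equations by
circular induction, provided that equational lemmas are allowed and that a
variable is frozen only when it is split. This lazy form of the calculus amounts
to nested structural induction on equations. The proofs use no auxiliary function
symbol, no conditional equation and no cancellation law. The main step shows that
induction can remove the negative coefficients from any positive factor of a
nonzero polynomial with natural coefficients. We deduce completeness for Tarski's
original signature without zero, and for the combination of circular coinduction
and circular induction on streams built with zip and pointwise arithmetic.
\end{abstract}

\pagestyle{plain}

\section{Introduction}
\label{sec:intro}

Circular induction, due to Lucanu, Ro\c{s}u, Goriac and Caltais~\cite{ci}, proves
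an equation by splitting a variable into constructor cases and using a frozen copy
of the goal as a hypothesis. No effective method of this kind is complete for all
specifications, so one wants to know for which specifications it is. We study one
of the oldest, the recursive definition of arithmetic that goes back to Dedekind.
Writing $1$ for $s(0)$, it reads
\[
\begin{aligned}
x+0&=x & x\cdot 0&=0 & x^0&=1\\
x+s(y)&=s(x+y)\qquad & x\cdot s(y)&=x\cdot y+x\qquad & x^{s(y)}&=x^y\cdot x.
\end{aligned}
\tag{$\EXP$}
\]
Easy inductions give the eleven \emph{high school identities}
\[
\begin{gathered}
x+y=y+x\qquad (x+y)+z=x+(y+z)\qquad xy=yx\qquad (xy)z=x(yz)\qquad x\cdot1=x\\
x(y+z)=xy+xz\qquad 1^x=1\qquad x^1=x\\
x^{y+z}=x^yx^z\qquad (xy)^z=x^zy^z\qquad (x^y)^z=x^{yz}.
\end{gathered}
\tag{$\HSI$}
\]
Tarski asked whether all identities of the positive integers follow from these by
equational deduction. Wilkie~\cite{wilkie} showed that
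\begin{equation}
\label{eq:wilkie}
(A^u+B^u)^v\,(C^v+D^v)^u=(A^v+B^v)^u\,(C^u+D^u)^v
\end{equation}
does not, where $A=1+x^3$, $B=1+x^2+x^4$, $C=1+x$ and $D=1+x+x^2$. In fact no
finite set of valid identities suffices, with or without
zero~\cite{gurevic90,dicosmo}. In these results induction is used to obtain some
axioms and is then put aside. We ask what happens if it remains available, while
all statements are still equations in the same signature.

Consider~\eqref{eq:wilkie}. It is valid because $A=PC$ and $B=PD$ for
$P=1-x+x^2$. If $P$ were a term, $\HSI$ would let us pull $P^{uv}$ out of both
sides. Now split $x$ into the cases $0$ and $s(x)$. We get
\[
P(0)=1\qquad\text{and}\qquad P(x+1)=1+x+x^2.
\]
In both cases $P$ has become a term, so one derivation step proves Wilkie's
identity.

The same identity can be built from $P=x^2-xy+y^2$. Splitting into constructors
then never removes the monomial $-xy$ from all cases. However, induction justifies
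a split into the cases $x\le y$ and $y\le x$, and
$P(x,x+y)=P(x+y,y)=x^2+xy+y^2$. For $P=x^4-x^2y^3+y^6$ we would like to compare
$x^2$ with $y^3$. Here we meet the first obstacle: only variables can be split,
and an unconditional equation cannot record an assumption about two terms. The
second obstacle is that, in general, $P$ is a polynomial in exponential expressions
whose own bases have negative coefficients.

We overcome both obstacles and obtain the following result
(Theorem~\ref{thm:main}).
\begin{quote}
\emph{Every equation valid in $(\N,0,s,+,\cdot,\uparrow)$, where $0^0=1$, is
provable from $\EXP$ by lazy circular induction, using only unconditional
equations of the same signature as lemmas.}
\end{quote}
``Lazy'' means that each derivation step chooses one variable and freezes only
that variable. In~\cite{ci} the frozen variables are fixed together with the goal;
we do not settle completeness for that stricter discipline. The lazy calculus is
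just nested structural induction with equational reasoning, so the result is not
tied to one prover. It gives a complete system for Tarski's problem with finitely
many axioms and rule schemes, in which every statement is an equation of the
original language, extended only by the constants that stand for frozen variables.

Section~\ref{sec:prelim} defines the calculus and recalls Wilkie's normal form.
Section~\ref{sec:covers} derives rules for comparison and division.
Section~\ref{sec:positive} uses them to remove negative coefficients, which deals
with the first obstacle. Section~\ref{sec:complete} deals with the second and
proves completeness. Section~\ref{sec:conseq} treats the signature without zero
and the combination with coinduction. Related work is discussed in
Section~\ref{sec:related}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}

The signature $\Sigma$ consists of the constructors $0$ and $s$ and the operations
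$+$, $\cdot$ and $\uparrow$ (exponentiation). Equations are unconditional and
their variables are universally quantified. An equation is \textbf{valid} if it
holds in $\N$, that is, if it is an inductive consequence of $\EXP$. We write
$\vdash$ for equational deduction. A term is \textbf{zero-free} if it is built
from variables and $1$ by $+$, $\cdot$ and $\uparrow$.

\subsection{Lazy Circular Induction}

A \textbf{frozen variable} $\fr x$ is a new constant, so nothing can be
substituted for it. A \textbf{goal} is a finite set of equations, which may
contain frozen variables.

\begin{definition}
\label{def:calculus}
Let $\mathcal B$ be a set of $\Sigma$-equations, $\mathcal F$ a set of hypotheses
and $G$ a goal. The relation $\mathcal B,\mathcal F\rhd G$ is generated by the rules
\[
\Reduce\ \frac{\mathcal B\cup\mathcal F\vdash G}{\mathcal B,\mathcal F\rhd G}
\qquad\qquad
\Derive\ \frac{\mathcal B,\mathcal F\rhd G[0/x]\qquad
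\mathcal B,\mathcal F\cup G[\fr x/x]\rhd G[s(\fr x)/x]}{\mathcal B,\mathcal F\rhd G}
\]
where $x$ is any variable and $\fr x$ is fresh. The \textbf{provable} equations
form the least set of $\Sigma$-equations that contains $\EXP$, and that contains
$G$ whenever $\mathcal B,\emptyset\rhd G$ for a finite set $\mathcal B$ of provable
equations (the \textbf{lemmas}).
\end{definition}

The frozen hypothesis is available only in the successor branch. This matters,
since the hypothesis $\fr x\cdot0=1$ would close both branches of the false goal
$x\cdot0=1$. In~\cite{ci} such uses are excluded by an assumption, called (A1), on
the entailment relation.

\begin{proposition}\textbf{(soundness)}
\label{prop:sound}
Every provable equation is valid.
\end{proposition}
\begin{proof}
By induction on the derivation of $\mathcal B,\mathcal F\rhd G$, the goal $G$ holds
in $\N$ under every interpretation of the frozen variables under which
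$\mathcal B\cup\mathcal F$ holds. For \Derive\ this is induction on the value of $x$.
\qed
\end{proof}

Provable equations are closed under equational deduction, and in particular under
substitution. They include $\HSI$. Indeed, one application of \Derive\ proves each
of the following from the preceding ones: associativity of $+$, $0+x=x$,
$s(x)+y=s(x+y)$, commutativity of $+$, $0\cdot x=0$, $s(x)\cdot y=xy+y$,
commutativity of $\cdot$, distributivity, associativity of $\cdot$, $1^x=1$, and
the last three laws of $\HSI$. The laws $x\cdot1=x$ and $x^1=x$ follow by \Reduce.
We use all these laws tacitly, also when we say that one equation is an instance
of another. In particular, we identify polynomials over $\N$ with terms.

\begin{remark}
Goals with several equations are only a convenience. Given the above laws, the goal
$\{t_k=t'_k\}_k$ is equationally equivalent to the single equation
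$\sum_kc_kt_k=\sum_kc_kt'_k$, where the $c_k$ are new variables that are never
split. So the same equations are provable if all goals must be single equations.
\end{remark}

\subsection{Wilkie's Normal Form}

A polynomial is \textbf{positive} if its value is positive whenever all its
arguments are positive reals. Monomials have coefficient $1$. Fix variables
$x_1,\dots,x_n$. We define the set $\At$ of \textbf{atoms} and the \textbf{primes}
by simultaneous induction:
\begin{itemize}
\item each $x_i$ is an atom;
\item if $p$ is a prime and $m\neq1$ is a monomial in atoms, then the new symbol
$\langle p,m\rangle$ is an atom, called \emph{exponential} (it stands for $p^m$);
\item a prime is a positive irreducible element of $\Z[\At]$ which is not an
exponential atom.
\end{itemize}
Thus $2$, $x_1$ and $1-x_1+x_1^2$ are primes. We put $\langle p,1\rangle=p$.

A divisor of a nonzero $h\in\N[\At]$ has no zero with positive coordinates, so it
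is positive up to sign. Hence $h$ has a unique factorization
\begin{equation}
\label{eq:factor}
h=\prod_{p,m}\langle p,m\rangle^{k_{p,m}},
\end{equation}
where $m=1$ is allowed. For a monomial $m'$ and a polynomial
$h'=\sum_{m'}c_{m'}m'\in\N[\At]$, put
\[
h^{[m']}=\prod_{p,m}\langle p,mm'\rangle^{k_{p,m}},\qquad\qquad
h^{[h']}=\prod_{m'}\bigl(h^{[m']}\bigr)^{c_{m'}}.
\]
Note that $h^{[1]}=h$, that $h^{[m']}$ is a monomial in exponential atoms if
$m'\ne1$, and that $(h^{[m]})^{[m']}=h^{[mm']}$. The \textbf{normal form} of a
zero-free term in $x_1,\dots,x_n$ is the nonzero element of $\N[\At]$ given by
\begin{gather*}
\nf(1)=1,\qquad \nf(x_i)=x_i,\qquad \nf(t+r)=\nf(t)+\nf(r),\\
\nf(t\cdot r)=\nf(t)\,\nf(r),\qquad \nf(t^r)=\nf(t)^{[\nf(r)]}.
\end{gather*}

\begin{theorem}\textbf{(Wilkie)}
\label{thm:wilkie}
Two zero-free terms agree on all positive integers if and only if they have the
same normal form.
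\end{theorem}

This is proved in~\cite{wilkie} by showing that the functions denoted by the atoms
are algebraically independent. It is stated in the present form
in~\cite[Theorem~2.7]{ajk}, where normal forms are called representing polynomials.
The theorem does not itself provide proofs over $\Sigma$, since primes may have
negative coefficients and so atoms need not correspond to terms.

\section{Comparison and Division are Derived Rules}
\label{sec:covers}

For polynomials $f,g$ with rational coefficients, $f\preceq g$ means that all
coefficients of $g-f$ are nonnegative. This order is compatible with addition and
with multiplication by polynomials $\succeq0$. It is preserved when polynomials
$\succeq0$ are substituted for variables. A polynomial is \textbf{affine} if its
degree is at most one.

\begin{definition}
A \textbf{cover} of a finite set $X$ of variables is a finite set $\Pi$ of
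substitutions, each mapping $X$ to polynomials over $\N$, with the following
property: for every $\Sigma$-equation $e$, if $e\pi$ is provable for all
$\pi\in\Pi$, then $e$ is provable. Variables of $e$ outside $X$ are left unchanged,
and the variables in the range of $\pi$ are renamed apart from them. The cover is
\textbf{affine} if it substitutes only affine polynomials.
\end{definition}

A cover of $X$, extended by the identity, is a cover of any larger finite set.
Covers also compose: if each $\pi\in\Pi$ is followed by a cover of the variables in
its range, the composite substitutions form a cover. We say that a cover
\textbf{forces} a property of some polynomials if the property holds after each of
its substitutions. When several properties are forced in turn, polynomials keep
their names after substitution. A relation $f\preceq g$, once forced, remains true.

\begin{lemma}\textbf{(cases and comparison)}
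\label{lem:basic}
The set $\{[0/x],\,[x+1/x]\}$ is a cover of $\{x\}$, and the set
$\{[x+y/x],\,[x+y/y]\}$ is a cover of $\{x,y\}$.
\end{lemma}
\begin{proof}
The first claim is one application of \Derive. For the second, assume that
$e[x+y/x]$ and $e[x+y/y]$ are provable. Let $G=e[a+w/x,\,b+w/y]$ with $a,b,w$
fresh, and apply \Derive\ to $a$. The goal $G[0/a]$ is an instance of $e[x+y/y]$.
In the other branch we have the hypothesis $G[\fr a/a]$, and we apply \Derive\ to
$b$. The goal $G[s(\fr a)/a,\,0/b]$ is an instance of $e[x+y/x]$. The goal
$G[s(\fr a)/a,\,s(\fr b)/b]$ is the instance $b:=\fr b$, $w:=w+1$ of the
hypothesis. So $G$ is provable, and $e$ is an instance of $G$.
\qed
\end{proof}

The next rule is proved by moving the dividend, one unit at a time, into a counter
that runs repeatedly through the summands of the divisor.

\begin{lemma}\textbf{(division)}
\label{lem:division}
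Let $\ell\succeq1$ be an affine polynomial over $\N$, and let $v$ be a variable not
in $\ell$. There is a cover of $v$ and the variables of $\ell$ such that each of its
members $\pi$ is affine on the variables of $\ell$ and satisfies
\[
v\pi=q\cdot\ell\pi+\rho,\qquad 0\preceq\rho\preceq\ell\pi,
\]
for some polynomial $\rho$ and some variable $q$ not in $\ell\pi$.
\end{lemma}
\begin{proof}
Write $\ell=y_1+\dots+y_N$, where each $y_k$ is a variable or $1$, repetitions are
allowed, and $y_N=1$. Put $\sigma_k=y_1+\dots+y_{k-1}$ for $1\le k\le N+1$. Let $e$
be an equation and write $e(t)$ for $e[t/v]$. With fresh variables $a,q,b,b'$,
define $S_k$ for $k\le N+1$ and $G_k$ for $k\le N$ by
\[
S_k=e(a+q\ell+\sigma_k),\qquad
G_k=\begin{cases}
S_k&\text{if }y_k=1,\\
e(a+q\ell+\sigma_k+b)\,[b+b'/y_k]&\text{if $y_k$ is a variable.}
\end{cases}
\]
Each $S_k$ is an instance of some $G_j$: take $b:=0$ and $b':=y_k$ if $y_k$ is a
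variable, and note that $S_{N+1}=S_1[q+1/q]$. Also $e=S_1[v/a,\,0/q]$. Finally,
$G_k[0/a]=e\pi_k$ for a substitution $\pi_k$ that has the required form and does not
depend on $e$. So it suffices to prove the goal $G=\{G_1,\dots,G_N\}$ from the
lemmas $G[0/a]$.

Apply \Derive\ to $a$. The first branch is closed by the lemmas. In the second we
have the hypotheses $G_k[\fr a/a]$, which entail all $S_k[\fr a/a]$. Apply \Derive\
once to each of $b$, $b'$ and the variables of $\ell$, ignoring the new hypotheses.
Fix one of the resulting branches and an index $k$. Let a hat denote the value that
an expression takes in the $k$th equation of this branch; in particular,
$\hat y_j=\hat b+\hat b'$ if $y_j$ and $y_k$ are the same variable. Each of
$\hat b'$ and $\hat y_1,\dots,\hat y_N$ is either $0$ or of the form $\tau+1$ for a
term $\tau$. We show that the $k$th equation, in which $a$ has become $\fr a+1$, is
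an instance of a hypothesis. In each case the variables of $\ell$ that occur in the
hypothesis are given their hatted values.
\begin{itemize}
\item If $y_k=1$, it is an instance of $S_{k+1}[\fr a/a]$.
\item If $y_k$ is a variable and $\hat b'=\tau+1$, it is the instance
$b:=\hat b+1$, $b':=\tau$ of $G_k[\fr a/a]$.
\item If $y_k$ is a variable and $\hat b'=0$, let $j>k$ be least with
$\hat y_j\ne0$. It exists because $y_N=1$. Then $\hat\sigma_k+\hat b=\hat\sigma_j$.
If $y_j=1$, the equation is an instance of $S_{j+1}[\fr a/a]$. Otherwise $y_j$ is a
variable with $\hat y_j=\tau+1$, and the equation is the instance $b:=1$, $b':=\tau$
of $G_j[\fr a/a]$.
\end{itemize}
So \Reduce\ closes every branch.
\qed
\end{proof}

This proof is the reason for freezing lazily: the variable $b'$ is split in the
goal, but it is reset to an unrelated value in the hypothesis.

\section{Removing Negative Coefficients}
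\label{sec:positive}

We now show that an inequality between polynomials which holds with a margin can be
forced to hold coefficient by coefficient. We use one combinatorial fact twice,
first for coefficients and then for exponents. It is familiar from the
principalization of monomial ideals (compare~\cite{goward}).

For $i\ne j$, let $T_{ij}:\Z^n\to\Z^n$ add the $i$th coordinate to the $j$th. A
vector is \textbf{definite} if its entries are all $\ge0$ or all $\le0$. A finite
set $V\subseteq\Z^n$ has \textbf{rank} $0$ if all its vectors are definite. It has
rank at most $r+1$ if, for some $i\ne j$, both $T_{ij}V$ and $T_{ji}V$ have rank at
most $r$.

\begin{lemma}
\label{lem:rank}
Every finite set $V\subseteq\Z^n$ has finite rank.
\end{lemma}
\begin{proof}
Definite vectors remain definite under every $T_{ij}$, so we can treat the vectors
one at a time. If $\gamma$ is not definite, choose a largest entry $\gamma_i>0$ and
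a smallest entry $\gamma_j<0$. Each of $T_{ij}$ and $T_{ji}$ replaces one of these
entries by $\gamma_i+\gamma_j$, which lies strictly between them. So either
$\max\gamma-\min\gamma$ decreases, or it stays the same and fewer entries are equal
to $\max\gamma$ or $\min\gamma$. After at most $n(\max\gamma-\min\gamma)$ steps the
vector is definite.
\qed
\end{proof}

\begin{lemma}
\label{lem:linear}
Let $\ell,\ell'$ be affine polynomials over $\Q$, and let $K\in\Q$.
\begin{enumerate}
\item If $\ell\succeq0$, an affine cover of its variables forces that $\ell$ is
constant or $\ell\succeq K$.
\item An affine cover of their variables forces that $\ell\preceq\ell'$ or
$\ell'\preceq\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. By repeated splitting, replace each variable $x$ by a numeral below $M$ or by
$x+M$. It suffices that $Mc\ge K$ for each nonzero coefficient $c$ of $\ell$.

2. After scaling, $\ell-\ell'=c+\sum_i\gamma_ix_i$ with $\gamma\in\Z^n$. The
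substitution $[x_i+x_j/x_i]$ replaces $\gamma$ by $T_{ij}\gamma$. By
Lemma~\ref{lem:basic} and induction on the rank of $\{\gamma\}$, we can force
$\gamma$ to be definite. Then one of $\ell-\ell'$ and $\ell'-\ell$ has the form
$c'+\lambda$ with $c'\in\Q$ and $\lambda\succeq0$. Apply part 1 to $\lambda$ with
$K=|c'|$.
\qed
\end{proof}

\begin{lemma}\textbf{(approximate quotients)}
\label{lem:quotient}
Let $\ell,\ell'\succeq1$ be affine polynomials over $\Q$, and let $\delta>0$ be
rational. A cover of their variables forces the following, possibly with $\ell$ and
$\ell'$ exchanged: $\ell'$ is affine, and
\[
q\,\ell'\preceq\ell\preceq(1+\delta)\,q\,\ell'
\]
for some affine $q\succeq0$ that has no variable in common with $\ell'$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:linear} and symmetry we may assume $\ell'\preceq\ell$. Write
$\ell=\ell'+\rho_0+\sum_vc_vv$, where $v$ ranges over variables not in $\ell'$,
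$c_v\ge0$, and $\rho_0\succeq0$ is affine in the variables of $\ell'$. As
$\ell'\succeq1$, we have $\rho_0\preceq C_0\ell'$ for some constant $C_0$.

Choose a positive integer $d$ such that $d\ell'$ has natural coefficients. Apply
Lemma~\ref{lem:division} to each $v$ in turn, with divisor $d\ell'$. The polynomial
$\ell'$ remains affine, and $v$ becomes $q_vd\ell'+\rho_v$, where
$0\preceq\rho_v\preceq d\ell'$ and $q_v$ does not occur in $\ell'$. Therefore
\[
\ell=q_0\ell'+\rho,\qquad q_0=1+\sum_vc_vd\,q_v,\qquad 0\preceq\rho\preceq M\delta\ell'
\]
for some integer $M$. In particular $\rho$ is affine in the variables of $\ell'$.

By Lemma~\ref{lem:linear}, an affine cover of these variables forces $\rho$ to be
comparable with $k\delta\ell'$ for all $k=0,\dots,M$. Let $k\le M$ be largest with
$k\delta\ell'\preceq\rho$. Then $\rho\preceq(k+1)\delta\ell'$. Put $q=q_0+k\delta$.
Since $q\succeq1$, we get
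$q\ell'\preceq\ell\preceq(q+\delta)\ell'\preceq(1+\delta)q\ell'$.
\qed
\end{proof}

So, up to a small error, we may assume that one of two quantities is a multiple of
the other. This is a multiplicative version of the comparison rule.

\begin{theorem}\textbf{(coefficientwise domination)}
\label{thm:domination}
Let $f,g\in\Q[x_1,\dots,x_n]$ with $f,g\succeq0$. Suppose that, for some
$\varepsilon>0$, we have $f\ge(1+\varepsilon)g$ at all points of $[0,\infty)^n$.
Then a cover of $\{x_1,\dots,x_n\}$ forces $g\preceq f$.
\end{theorem}
\begin{proof}
We prove a more general claim: if $\ell_1,\dots,\ell_n\succeq0$ are affine
polynomials over $\Q$ with pairwise disjoint sets of variables, then a cover of
these variables forces $g(\bar\ell)\preceq f(\bar\ell)$. Let $A\subseteq\N^n$ be the
set of exponent vectors of $f+g$, and let
$V=\{\alpha-\beta\mid\alpha,\beta\in A\}$. We use induction on $n$ and, for fixed
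$n$, on the rank of $V$. The claim is trivial if $n=0$ or $A=\emptyset$.

For any chosen integer $K\ge1$ we may assume that $\ell_i\succeq K$ for all $i$.
Indeed, apply Lemma~\ref{lem:linear}.1 to each $\ell_i$. The polynomials remain
affine, with disjoint variables. In a case where some $\ell_i$ is a constant,
substitute this constant for $x_i$ in $f$ and $g$, and use the induction hypothesis
for $n-1$.

\emph{Rank zero.} The set $A$ is totally ordered componentwise. Let $\alpha$ be its
greatest element, and let $f_\alpha,g_\alpha$ be the coefficients of $x^\alpha$.
Letting $x_1=\dots=x_n$ tend to infinity gives $f_\alpha\ge(1+\varepsilon)g_\alpha$.
As $f_\alpha+g_\alpha>0$, it follows that $f_\alpha>g_\alpha$. Choose $K$ with
$g(1,\dots,1)/K\le f_\alpha-g_\alpha$. For $\beta\in A\setminus\{\alpha\}$ we have
$\bar\ell^{\,\alpha-\beta}\succeq K$, so
$K\bar\ell^{\,\beta}\preceq\bar\ell^{\,\alpha}$. Hence
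\[
g(\bar\ell)\preceq\bigl(g_\alpha+g(1,\dots,1)/K\bigr)\,\bar\ell^{\,\alpha}
\preceq f_\alpha\,\bar\ell^{\,\alpha}\preceq f(\bar\ell).
\]

\emph{Positive rank.} Take $K=1$. Choose $i\ne j$ such that $T_{ij}V$ and $T_{ji}V$
both have smaller rank. Let $d$ be the degree of $f+g$, and choose a rational
$\delta>0$ with $(1+\delta)^d<1+\varepsilon$. Apply Lemma~\ref{lem:quotient} to
$\ell_i$ and $\ell_j$. By symmetry we may assume
$q\ell_j\preceq\ell_i\preceq(1+\delta)q\ell_j$. Let $\bar\ell'$ be $\bar\ell$ with
$q$ in place of $\ell_i$. Its members are affine and have pairwise disjoint
variables. Put
\[
f'=f[x_ix_j/x_i],\qquad g'=(1+\delta)^d\,g[x_ix_j/x_i].
\]
Then $g(\bar\ell)\preceq g'(\bar\ell')$ and $f'(\bar\ell')\preceq f(\bar\ell)$.
Moreover $f'\ge(1+\varepsilon)(1+\delta)^{-d}g'$ on $[0,\infty)^n$, and the set of
exponent vectors of $f'+g'$ is $T_{ij}A$. By the induction hypothesis we can force
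$g'(\bar\ell')\preceq f'(\bar\ell')$, and the claim follows.
\qed
\end{proof}

The factors that appear in normal forms always have such a margin, by a standard
Newton polytope estimate.

\begin{corollary}
\label{cor:factors}
Let $h$ be a nonzero polynomial over $\N$. A cover of its variables forces
$p\succeq0$ simultaneously for all positive integer polynomials $p$ that divide $h$
over $\Z$.
\end{corollary}
\begin{proof}
Let $h=pp'$, so that $p'$ is positive too. Write $p=f-g$, where $f,g\succeq0$ have
no monomial in common. Put $|p|=f+g$, and define $|p'|$ likewise. The Newton
polytope of a product is the Minkowski sum of the Newton polytopes of the factors.
So every exponent vector of $|p|\,|p'|$ is a convex combination of exponent vectors
of $h$. The corresponding monomial is a weighted geometric mean of monomials of $h$,
and is therefore at most $h$ at positive arguments. Thus, for some $C>1$ and all
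positive arguments,
\[
|p|\,|p'|\le Ch=Cpp'\le Cp\,|p'|.
\]
This gives $f+g\le C(f-g)$, that is, $f\ge\frac{C+1}{C-1}\,g$. By continuity the
inequality holds at all nonnegative arguments, so it survives any substitution of
polynomials over $\N$. Apply Theorem~\ref{thm:domination} to the finitely many
divisors $p$ in turn.
\qed
\end{proof}

\section{Completeness}
\label{sec:complete}

Corollary~\ref{cor:factors} concerns polynomials in variables, whereas primes are
polynomials in atoms. We will replace atoms by variables, apply the corollary, and
substitute back. The difficulty is that the same prime can occur at several depths
of a term, and also inside exponents. We keep these occurrences apart. The exponents
get their own variables, and each prime gets one variable for each depth.

In this section $e(\bar y)$ denotes an equation with distinguished variables
$\bar y=y_1,\dots,y_k$, and $e(\bar t)$ is the result of substituting the terms
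$\bar t$ for them. The equation may contain further variables, including
$x_1,\dots,x_n$.

Take a variable $u_z$ for each atom $z$, and a variable $w_{p,d}$ for each prime $p$
and each $d\ge0$. All these variables are distinct from each other and from the
$x_i$. For a monomial $m=z_1\cdots z_d$, put $u_m=u_{z_1}\cdots u_{z_d}$; in
particular $u_1=1$. With a nonzero $h\in\N[\At]$, factored as in~\eqref{eq:factor},
we associate two terms:
\begin{itemize}
\item $h^*=\prod_{p,m}\bigl((w_{p,\deg m})^{u_m}\bigr)^{k_{p,m}}$;
\item $h^\circ$ is the polynomial $h$ with each exponential atom $z$ replaced by
$z^*$.
\end{itemize}

\begin{example}
Let $P,C,D$ be as in~\eqref{eq:wilkie}, and let $z$ be one of the $x_i$. The normal
form of $A^z+B^z$ is $h=\langle P,z\rangle\,Y$, where $Y$ is the prime
$\langle C,z\rangle+\langle D,z\rangle$. Then
\[
h^*=(w_{P,1})^{u_z}\cdot w_{Y,0},\qquad
h^\circ=(w_{P,1})^{u_z}\cdot\bigl((w_{C,1})^{u_z}+(w_{D,1})^{u_z}\bigr).
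\]
Here $h^\circ$ is an instance of $h^*$. This may fail when a prime factor of $h$ has
negative coefficients, but the next lemma holds regardless.
\end{example}

\begin{lemma}
\label{lem:level}
Let $h_1,\dots,h_k\in\N[\At]$ be nonzero, and let $e(\bar y)$ contain none of the
$w_{p,d}$. If $e(h_1^*,\dots,h_k^*)$ is provable, then so is
$e(h_1^\circ,\dots,h_k^\circ)$.
\end{lemma}
\begin{proof}
Write $h_i=\mu_ig_i$, where $\mu_i$ is the product of the exponential atoms
in~\eqref{eq:factor} and $g_i$ is the product of the primes. Since $\mu_i$ is a
monomial, $g_i$ has natural coefficients. Take a fresh variable $v_z$ for each atom
$z$. For $g\in\Z[\At]$, let $g(\bar v)$ be $g$ with each atom $z$ replaced by $v_z$.
Consider
\[
e'=e\bigl(\mu_1^*\cdot g_1(\bar v),\dots,\mu_k^*\cdot g_k(\bar v)\bigr).
\]
Apply Corollary~\ref{cor:factors} to the product of the $g_i(\bar v)$. We get a
cover $\Pi$ such that $p(\bar v)\pi$ is a term for every $\pi\in\Pi$ and every prime
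factor $p$ of any $g_i$. The variables $w_{p,0}$ occur neither in $e$ nor in the
$\mu_i^*$. So $e'\pi$ is the instance $w_{p,0}:=p(\bar v)\pi$ of
$e(h_1^*,\dots,h_k^*)$, and it is provable. Hence $e'$ is provable. The conclusion
is its instance $v_z:=z^\circ$.
\qed
\end{proof}

A term is \textbf{flat} if it is built from $1,x_1,\dots,x_n$ by addition,
multiplication and the operations $t\mapsto t^{u_z}$. We define normal forms of flat
terms as before, with the clause $\nf(t^{u_z})=\nf(t)^{[z]}$. The \textbf{depth} of
a term is the largest number of exponentiations on a path of its syntax tree.

\begin{lemma}
\label{lem:flat}
Let $t_1,\dots,t_k$ be flat terms, and let $e(\bar y)$ contain none of the
$w_{p,d}$. If $e(\nf(t_1)^\circ,\dots,\nf(t_k)^\circ)$ is provable, then so is
$e(\bar t)$.
\end{lemma}
\begin{proof}
We use induction on the largest depth of the $t_i$, for all equations $e$ and all
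choices of the family $(w_{p,d})$. At depth $0$ we have $\nf(t_i)^\circ=t_i$.

Otherwise write $t_i=f_i(\bar x,r_1^{u_{z_1}},\dots,r_l^{u_{z_l}})$, where the $f_i$
contain no exponentiation and the $r_j$ are flat terms of smaller depth. With fresh
variables $\bar y'$, let $e'(\bar y')$ be obtained from $e$ by substituting
$f_i(\bar x,(y'_1)^{u_{z_1}},\dots,(y'_l)^{u_{z_l}})$ for each $y_i$. Then
$e'(\bar r)$ is $e(\bar t)$.

Let $g_j=\nf(r_j)=\prod_{p,m}\langle p,m\rangle^{k_{j,p,m}}$. Let $g_j^+$ be the
term $g_j^*$ formed with the shifted family $w'_{p,d}=w_{p,d+1}$. By $\HSI$,
\[
(g_j^+)^{u_{z_j}}
=\prod_{p,m}\bigl((w_{p,\deg m+1})^{u_mu_{z_j}}\bigr)^{k_{j,p,m}}
=\bigl(g_j^{[z_j]}\bigr)^\circ.
\]
We also have $\nf(t_i)=f_i(\bar x,g_1^{[z_1]},\dots,g_l^{[z_l]})$. So, up to $\HSI$,
the equation $e'(g_1^+,\dots,g_l^+)$ is the one that we assumed provable. Apply
Lemma~\ref{lem:level} and then the induction hypothesis, both to $e'$ and the family
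$(w'_{p,d})$. It follows that $e'(\bar r)$ is provable.
\qed
\end{proof}

We can now show that, as far as provability is concerned, atoms behave as if they
were terms.

\begin{proposition}\textbf{(generalization to normal forms)}
\label{prop:generalize}
Let $t_1,\dots,t_k$ be zero-free terms in $x_1,\dots,x_n$, let $e(\bar y)$ be an
equation, and let $(v_z)_{z\in\At}$ be distinct fresh variables. If
$e\bigl(\nf(t_1)(\bar v),\dots,\nf(t_k)(\bar v)\bigr)$ is provable, then so is
$e(\bar t)$.
\end{proposition}
\begin{proof}
We use induction on the largest depth of the $t_i$, for all $e$ and $\bar v$. At
depth $0$, substitute $x_i$ for $v_{x_i}$.

Otherwise let $r_1,\dots,r_l$ be the occurrences of exponents in $\bar t$ that do not
lie inside another exponent. They have smaller depth. Write
$t_i=f_i(\bar x,\bar r)$, where in $f_i(\bar x,\bar y')$ every exponent is one of the
fresh variables $y'_j$, and these variables occur only as exponents. Choose the $u_z$
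and $w_{p,d}$ fresh. By the induction hypothesis, applied to the equation
$e(f_1(\bar x,\bar y'),\dots,f_k(\bar x,\bar y'))$ and the terms $\bar r$, it
suffices to prove $e(t'_1,\dots,t'_k)$, where
\[
t'_i=f_i\bigl(\bar x,\nf(r_1)(\bar u),\dots,\nf(r_l)(\bar u)\bigr).
\]
Each exponent in $t'_i$ is a nonempty sum of monomials $u_m$. Expand it by the laws
$a^{b+c}=a^ba^c$, $a^{bc}=(a^b)^c$ and $a^1=a$. This turns $t'_i$ into a provably
equal flat term $t''_i$. By the definition of $h^{[h']}$ and the identity
$(h^{[m]})^{[m']}=h^{[mm']}$, induction on $f_i$ gives $\nf(t''_i)=\nf(t_i)$.

Substituting $v_z:=z^\circ$ in the assumed equation shows that
$e(\nf(t''_1)^\circ,\dots,\nf(t''_k)^\circ)$ is provable. By Lemma~\ref{lem:flat},
$e(t''_1,\dots,t''_k)$ is provable, as required.
\qed
\end{proof}

\begin{theorem}\textbf{(completeness of lazy circular induction)}
\label{thm:main}
A $\Sigma$-equation is provable in the sense of Definition~\ref{def:calculus} if and
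only if it is valid. Moreover, every equation between zero-free terms that holds on
the positive integers is provable.
\end{theorem}
\begin{proof}
Let $t$ and $t'$ be zero-free terms that agree on the positive integers. By
Theorem~\ref{thm:wilkie} we have $\nf(t)=\nf(t')$. Proposition~\ref{prop:generalize},
applied to the equation $y_1=y_2$, shows that $t=t'$ is provable.

Soundness is Proposition~\ref{prop:sound}, so it remains to deal with zero. Let
$\theta$ replace every variable $x$ by $x+1$. We first claim that $0^{r\theta}=0$ is
provable for every zero-free term $r$. One application of \Derive\ to $b$ proves
$0^{(a+1)^b}=0$; the step is
\[
0^{(a+1)^{\fr b}\cdot(a+1)}=\bigl(0^{(a+1)^{\fr b}}\bigr)^{a+1}=0^{a+1}=0.
\]
Splitting $a$ then proves $0^{a^b}=0^a\cdot0^{a^b}$. The claim follows by induction
on $r$ from this equation together with $0^1=0$, $0^{x+1}=0$, $0^{a+b}=0^a0^b$ and
$0^{ab}=(0^a)^b$.

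Now take a valid equation. By Lemma~\ref{lem:basic} it suffices to prove the
instances in which each variable $x$ is replaced by $0$ or by $x+1$. In such an
instance, every subterm is provably equal to $0$ or to $r\theta$ for a zero-free $r$.
This follows by structural induction from the claim, $s(a)=a+1$, and the laws for
$a+0$, $a\cdot0$ and $a^0$. A term $r\theta$ takes only positive values. So the
instance, being valid, reduces either to $0=0$ or to $r\theta=r'\theta$, where $r$
and $r'$ agree on the positive integers. In the second case $r=r'$ is provable by the
first paragraph, and hence so is $r\theta=r'\theta$.
\qed
\end{proof}

\section{Consequences}
\label{sec:conseq}

\subsection{Tarski's Original Signature}

Tarski's question concerns the positive integers and the signature
$\{1,+,\cdot,\uparrow\}$. Consider finite sets of equations over this signature,
possibly with frozen variables. Let $\Vdash$ be the least relation between such sets
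with the following properties:
\begin{itemize}
\item $\Gamma\Vdash G$ whenever $\HSI\cup\Gamma\vdash G$;
\item it is closed under weakening and cut;
\item if $\Gamma\Vdash G[1/x]$ and $\Gamma\cup G[\fr x/x]\Vdash G[\fr x+1/x]$ with
$\fr x$ fresh, then $\Gamma\Vdash G$.
\end{itemize}

\begin{corollary}
\label{cor:tarski}
An equation $e$ over $\{1,+,\cdot,\uparrow\}$ holds in the positive integers if and
only if $\emptyset\Vdash\{e\}$.
\end{corollary}
\begin{proof}
Soundness is proved as before. For the converse we translate the proof given by
Theorem~\ref{thm:main}. Let $I$ be a set of variables and frozen variables. Given a
term $t$, replace the members of $I$ by $0$ and each $s(r)$ by $r+1$. Then simplify
from the leaves upwards by
\[
0+r=r+0=r,\qquad 0\cdot r=r\cdot0=0,\qquad r^0=1,\qquad
0^r=0\ \text{ if $r$ is not $0$}.
\]
The result $t_I$ is $0$ or a term over $\{1,+,\cdot,\uparrow\}$. For a goal $G$ and a
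set $J$ of frozen variables, let $G^J$ consist of the equations $t_I=t'_I$ other than
$0=0$, where $t=t'$ is in $G$ and $I$ is the union of $J$ with any set of variables.
Every goal and hypothesis in a derivation is an instance of its valid root goal. So
no translated equation has $0$ on just one side.

We show that $\mathcal B,\mathcal F\rhd G$ implies
$\mathcal B^\emptyset\cup\mathcal F^J\Vdash G^J$ for all $J$, throughout the given
proof. For \Reduce, take any algebra $\mathcal A$ that satisfies
$\mathcal B^\emptyset\cup\mathcal F^J$. Adjoin a zero to it according to the displayed
rules, put $s(a)=a+1$, and interpret the members of $J$ as zero. The new algebra
satisfies $\mathcal B\cup\mathcal F$, hence $G$. So $\mathcal A$ satisfies $G^J$, and
Birkhoff's completeness theorem applies.

For \Derive\ we may assume $\fr x\notin J$. We have $G^J=G[0/x]^J\cup H$, where $H$
comes from the sets $I$ with $x\notin I$. The first premise gives $G[0/x]^J$. The
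second premise, translated with $J\cup\{\fr x\}$, gives $H[1/x]$ from $G[0/x]^J$.
Translated with $J$, it gives $H[\fr x+1/x]$ from $H[\fr x/x]$. The induction rule
now yields $H$.

Finally, $\EXP^\emptyset$ follows from $\HSI$, lemmas are removed by cut, and $e$
belongs to $\{e\}^\emptyset$.
\qed
\end{proof}

\subsection{Circular Coinduction on Top of Circular Induction}

The authors of~\cite{ci} propose to use inductive reasoning as the basic entailment
relation of circular coinduction~\cite{cc}. Theorem~\ref{thm:main} makes this
combination complete, with lemmas, for equations between the \textbf{stream
expressions}
\[
\sigma::=S\mid\mathit{const}(t)\mid\mathit{from}(t)\mid\tl(\sigma)\mid
\mathit{zip}(\sigma,\sigma)\mid\sigma\star\sigma.
\]
Here $S$ is a variable ranging over streams of natural numbers, $t$ is a
$\Sigma$-term, and $\star$ is one of $+,\cdot,\uparrow$. The definitions are
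\[
\begin{aligned}
\hd(\mathit{const}(x))&=x & \tl(\mathit{const}(x))&=\mathit{const}(x)\\
\hd(\mathit{from}(x))&=x & \tl(\mathit{from}(x))&=\mathit{from}(s(x))\\
\hd(\mathit{zip}(S,S'))&=\hd(S) & \tl(\mathit{zip}(S,S'))&=\mathit{zip}(S',\tl(S))\\
\hd(S\star S')&=\hd(S)\star\hd(S')\qquad & \tl(S\star S')&=\tl(S)\star\tl(S').
\end{aligned}
\]
Call a finite set $F$ of stream equations \textbf{circular} if, for each $e\in F$, the
head of $e$ is an instance of a provable $\Sigma$-equation and the tail of $e$ is an
instance of a member of $F$. Instances are taken modulo these definitions and the
semiring laws. Members of $F$ are thus used only at the top of an equation, as
circular coinduction requires.

\begin{corollary}
An equation between stream expressions is valid if and only if it belongs to a
circular set.
\end{corollary}
\begin{proof}
The two sides of each member of a circular set agree at every position, by induction
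on the position. Conversely, let $e$ be valid, and let $e_k$ be its $k$th tail.
Pushing $\tl$ inwards, we may assume that all leaves have the form $\tl^i(S)$,
$\mathit{const}(t)$ or $\mathit{from}(t)$. The head of such an equation is a
$\Sigma$-equation in number variables and terms $\hd(\tl^i(S))$. These take
independent values, so we may replace them by distinct variables. If the stream
equation is valid, this \emph{generalized head} is valid, and hence provable.

The \emph{level} of a leaf is the number of $\mathit{zip}$ symbols above it. Let $d$
be the largest level. Taking $2^d$ tails preserves the shape of $e$ and advances each
leaf of level $j$ by $2^{d-j}$ positions. So a leaf $\tl^i(S)$ of level $j$ in $e_k$
has $i=k/2^j+O(1)$. Fix $k\ge1$ so large that, in $e_k$ and in all later tails, leaves
$\tl^i(S)$ of different levels are different.

Obtain $e'$ from $e_k$ as follows. At level $j$, rename each stream variable $S$ to a
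new variable $S_j$, and replace $\mathit{from}(t)$ by $\mathit{from}(t+2^{d-j}y)$,
where $y$ is new. For $y=\nu$, the generalized head of the $i$th tail $e'_i$ is, up to
renaming, that of $e_{k+2^d\nu+i}$. So $e'$ is valid. The equation $e_k$ is an
instance of $e'$. So is $e'_{2^d}$, by $S_j:=\tl^{2^{d-j}}(S_j)$ and $y:=y+1$.
Therefore $\{e_0,\dots,e_{k-1},e'_0,\dots,e'_{2^d-1}\}$ is circular.
\qed
\end{proof}

\section{Related Work}
\label{sec:related}

Our result meets three lines of work: axioms for exponentiation, the power of
equational induction, and certificates of positivity.

\subsection{The High School Identities}

Burris and Yeats~\cite{saga} survey Tarski's problem. The valid identities are
decidable~\cite{macintyre} and have no finite basis~\cite{gurevic90}; both facts
persist when zero is added~\cite{dicosmo}. The identities $\HSI$ are complete for
several classes of terms with restricted bases~\cite{henson,gurevic93}, which
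necessarily exclude~\eqref{eq:wilkie}.

\paragraph{Wilkie's extension.}
The closest earlier result is the completeness theorem of Wilkie~\cite{wilkie}. He
adds a function symbol for every positive polynomial, together with infinitely many
axioms for these symbols. The normal form and its uniqueness are his, and our proof
depends on them. What we add is that induction makes the new symbols and axioms
unnecessary.

\paragraph{Idempotent algebras.}
Alsulami, Jackson and Kinyon~\cite{ajk} recently used Wilkie's theorem to show that
$\HSI$ together with $x^2=x$ implies every valid identity. This also removes Wilkie's
symbols, but by means of an axiom that is false in $\N$.

\subsection{Equational Induction and Cyclic Proof}

The two rules of Definition~\ref{def:calculus} and the use of frozen variables are
adapted from~\cite{ci}, which studies soundness and implementation. Falke and
Kapur~\cite{falke} give syntactic classes of conjectures on which implicit induction is
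a decision procedure. Theorem~\ref{thm:main} places no restriction on the conjecture,
but it fixes the specification and allows arbitrary lemmas.

\paragraph{Auxiliary functions.}
Goodstein's equational calculus for primitive recursive arithmetic~\cite{goodstein},
and its cyclic version due to Shamkanov~\cite{shamkanov}, have a symbol for every
primitive recursive function. They can express subtraction and conditions directly. In a
fixed signature, by contrast, induction can be weaker than expected. Berardi and
Tatsuta~\cite{berardi} give a statement whose inductive proof needs an added order
relation, and Hetzl and Vierling~\cite{hetzl} give unprovability results for clause set
cycles. For $\EXP$ no such loss occurs.

\paragraph{Cyclic equational proofs.}
The system \textsc{CycleQ}~\cite{cycleq} has a case rule and a rule for using arbitrary
equations as lemmas. By the usual translation of structural induction into cycles,
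Theorem~\ref{thm:main} applies to this calculus as well. It says nothing about the
search strategy of any implementation.

\subsection{Positive Polynomials}

The theorems of P\'olya and Handelman, and their toric extensions, make the
coefficients of a suitable polynomial nonnegative by multiplying it with another
polynomial~\cite{handelman,baldi}. We cannot use a multiplier, since we have no rule for
cancelling it. The substitutions $x\mapsto x+y$ of Lemma~\ref{lem:basic} are those of the
method of successive difference substitution~\cite{yang}. The substitutions
$x\mapsto xy$ in the proof of Theorem~\ref{thm:domination} are the usual monomial
blow-ups~\cite{goward}. Our contribution here is to simulate these blow-ups on $\N$, up to
a controlled error, by rules that equational induction derives.

\subsection{Summary}

Table~\ref{tab:summary} compares the systems for the identities of the positive integers.

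\begin{table}[ht]
\centering
\caption{Systems for the identities of $+$, $\cdot$ and $\uparrow$.}
\label{tab:summary}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{System} & \textbf{New operations} & \textbf{Sound} & \textbf{Proves all identities}\\
\midrule
Finitely many valid identities~\cite{gurevic90} & none & yes & no\\
Wilkie's extension of $\HSI$~\cite{wilkie} & infinitely many & yes & yes\\
$\HSI$ and $x^2=x$~\cite{ajk} & none & no & yes\\
$\HSI$ and induction (Corollary~\ref{cor:tarski}) & none & yes & yes\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:concl}

Lazy circular induction with lemmas proves every valid identity of addition,
multiplication and exponentiation from the six equations that define them. For this
specification, then, a fair search for proofs and for ground counterexamples always ends
with one of the two. Decidability was already known; the new fact is that the answer
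``valid'' always has a certificate in a general-purpose equational calculus.

The signature cannot be enlarged at will. Suppose that we add the operation $\max$, one of
the examples in~\cite{ci}. For polynomials $f,g$ over $\N$, the equation
$\max(f^2+g^2,\,2fg+1)=f^2+g^2$ is valid exactly when $f=g$ has no solution in $\N$. By
Matiyasevich's theorem~\cite{matiyasevich}, the valid equations are then not recursively
enumerable, and no sound effective calculus is complete.

Two questions remain open. We do not know whether completeness holds when the frozen
variables must be fixed together with the goal, as in~\cite{ci}; our proof of
Lemma~\ref{lem:division} does not respect that restriction. We also have no useful bound on
the size of the proofs and lemmas that are needed.

\end{document}
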